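# Privacy Limits of Differentially Private ADMM: Bounded in Time, Exponential in the Size of the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. proposed a gradient-perturbed alternating direction method of multipliers (DP-ADMM), with a privacy analysis that charges for all $T$ iterations. For noisy gradient descent on well-conditioned strongly convex losses, the final model costs only a constant number of iterations. We determine how much of this improvement carries over to DP-ADMM. First, we prove that the cost of its final model is bounded independently of $T$, for every constraint matrix and every separable convex regularizer. For the graph-guided fused Lasso matrix $A=[W;I]$ of a bounded-degree graph on $d$ vertices, the bound is $2^{O(d)}$. We then show that the exponential is necessary. On square grids and on certain trees, the final model can cost $\Omega(T^{1-\kappa})$ iterations for all $T\le 2^{\Omega(d)}$, for any fixed $\kappa>0$. This happens although both $A$ and the loss have condition number at most 3. On the same trees with $A=W$, the cost is $\Theta(\min\{T,d^2\})$.

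## I. Introduction

A model trained on personal records can disclose those records. Differential privacy (DP) [2] limits this disclosure by randomizing the training. The noise is set according to a privacy analysis, so a loose analysis leads directly to a worse model.

Many learning tasks are regularized empirical risk minimization (ERM) problems. For a dataset $D=(l_1,\dots,l_n)$, they take the form
$$\min_{x\in\mathbb R^d}\ f_D(x)+g(Ax),\qquad f_D(x)=\frac1n\sum_{i=1}^n f(x,l_i). \tag{1}$$
In the graph-guided fused Lasso, $g=\lambda\|\cdot\|_1$ and $A$ encodes a graph on the features. ADMM suits such problems because it uses the proximal map of $g$, which is much simpler than that of $g\circ A$.

Xu et al. [1] add Gaussian noise to each gradient of a linearized ADMM. They calibrate the noise by composition, so its variance is proportional to $T$. Composition protects the whole sequence of gradients, although only the final model needs to be published. For noisy gradient descent on strongly convex losses, hiding the earlier iterates replaces $T$ by a constant [4], [6]. One may expect the same for DP-ADMM, with a constant governed by the condition numbers of $f_D$ and $A$.

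We show that this is true when $A$ has full row rank, as assumed in the theory of [1]. It fails by an exponential factor for matrices of the form $A=[W;I]$, which are used in the experiments of [1]. The part of the dual variable in $\ker A^T$ receives no direct noise. It can collect information from exponentially many gradients and pass it to the model in the last step.

We write $N_T(A)$ for the number of iterations that must be paid for when only $x_T$ is published. Our main results are the following.

- **A guarantee for every matrix.** We bound $N_T(A)$ independently of $T$, with no rank assumption (Theorem 1).
- **Tightness for independent rows.** For full-row-rank matrices whose rows have norm comparable to $\|A\|_2$, the supremum over $T$ has the order of the squared condition number of $A$ (Theorem 2).
- **An exponential lower bound.** For $A=[W;I]$ on combs and square grids, $\sup_TN_T(A)=2^{\Theta(d)}$. Composition is tight up to a factor $O(T^{\kappa})$ on a tree with only $O(\log T)$ vertices (Theorem 3).

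Section II gives the setting and earlier work, and Section III recalls the privacy notions. Section IV treats general matrices, Section V treats graphs, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

### A. Problem Setting

Let $A\in\mathbb R^{m\times d}$ be nonzero, and let $g$ be closed, proper and convex. Both are public. ADMM treats Problem (1) in the form
$$\min_{x,y}\ \{f_D(x)+g(y),\ \text{ s.t. } Ax-y=0\}. \tag{2}$$
We call $g$ *separable* if $g(y)=\sum_i g_i(y_i)$.

### B. Related Work

Feldman et al. [3] introduced privacy amplification by iteration. Bounds independent of $T$ for noisy gradient methods were proved for strongly convex losses in [4], and for convex losses on bounded domains in [5]. Bok et al. [6] found the exact guarantee for strongly convex gradient descent. For non-convex losses, the last iterate can reveal as much as all iterates together [9].

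For ADMM, Cyffers et al. [7] analyze a proximal variant, and their bound for centralized training is linear in $T$. The closest work is that of Chan et al. [8]. They show for gradient ADMM that later iterations amplify the privacy of a record used once, and they mention repeated use of the data as future work. To our knowledge, neither a $T$-independent bound for DP-ADMM with redundant constraints nor an exponential lower bound was known.

Our proofs are related to products of projections. Meshulam [10] proved that projections onto finitely many affine subspaces generate bounded sequences. Güntürk and Thao [11] proved that sequences of relaxed projections onto subspaces have finite length. Our Lyapunov function uses a hierarchy of scales, an idea found in this literature and in the Lipschitz theory of the Skorokhod map [12]. Lemma 1 adapts the standard energy inequality for ADMM [13]. Our lower bound borrows a principle of charge pumps: several stores are filled in parallel and then emptied separately.

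## III. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1_i$ for the $i$-th coordinate vector. Let $\Pi$ be the orthogonal projection onto $\ker A^T$. For a set $J$ of rows, $P_J$ is the orthogonal projection onto
$$\mathcal Z_J=\{\phi\in\ker A^T:\ \phi_i=0\text{ for all }i\in J\}.$$
We put $\theta_J=\det\Pi_{JJ}$, with $\theta_\emptyset=1$.

### A. Differential Privacy

**Definition 1** (Differential privacy [2]). A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for every event $E$ and all neighboring datasets $D,D'$, that is, datasets differing in one record.

### B. Gaussian Differential Privacy

**Definition 2** (Gaussian differential privacy [14]). A mechanism is $\nu$-GDP if, for all neighbors and at every significance level, testing $\mathcal A(D)$ against $\mathcal A(D')$ is at least as hard as testing $N(0,1)$ against $N(\nu,1)$.

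We use the following facts from [14].

- Adding $N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
- Under adaptive composition the values $\nu^2$ add, and post-processing preserves the guarantee.
- $\nu$-GDP implies $(\alpha,\alpha\nu^2/2)$-Rényi DP for all $\alpha>1$. This is the notion used for accounting in [1].

## IV. Privacy Limits of Differentially Private ADMM

### A. Differentially Private ADMM

Let $\rho$ be the penalty parameter. Let $\tau$ be the effective step size, which is $\eta/\gamma$ in the notation of [1].

> **Algorithm 1: DP-ADMM** [1]
>
> **Initialize:** $x_0,u_0$.
>
> **For** $t=1,\dots,T$, draw $\xi_t\sim N(0,\sigma^2I)$ and set
> 1. $y_t=\arg\min_y\{g(y)+\frac\rho2\|Ax_{t-1}-y+u_{t-1}\|^2\}$;
> 2. $x_t=x_{t-1}-\tau[\nabla f_D(x_{t-1})+\xi_t+\rho A^T(Ax_{t-1}-y_t+u_{t-1})]$;
> 3. $u_t=u_{t-1}+Ax_t-y_t$.
>
> **Output:** $x_T$.

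The algorithm in [1] also publishes $y_T$. Our lower bounds apply to that output as well, but our upper bound concerns $x_T$ alone.

The version in [1] starts from $u_0=-\rho^{-1}(A^T)^\dagger\nabla f_D(x_0)$, which uses the data without noise. Theorem 1 of [1] does not hold for this start.

**Proposition 1.** *Fix $n,T,\sigma,\epsilon$ and $\delta<1$. With the above start, there is a one-dimensional $\ell_1$-regularized logistic problem on which $(x_T,y_T)$ is not $(\epsilon,\delta)$-DP.*

The proof is in Appendix D. From now on we use a public start, for which composition is valid.

### B. Privacy Guarantee Analysis

**Assumption 1.** Every $f_D$ is $\mu$-strongly convex and $L$-smooth. For all neighbors and all $x$, we have $\|\nabla f_D(x)-\nabla f_{D'}(x)\|\le\Delta$.

**Assumption 2.** The start $(x_0,u_0)$ is independent of the data, and $\tau(L+\rho\|A\|_2^2)\le1$.

Assumption 1 is the setting of [4], [6]. For example, it holds with $\Delta=2c/n$ for a smooth convex $c$-Lipschitz loss plus a ridge term. The step-size condition is that of [1].

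**Definition 3** (Number of exposed iterations). Fix $\tau,\rho,\mu,L,\Delta,\sigma$. Then $N_T(A)$ is the least $N$ such that $x_T$ is $(\sqrt N\Delta/\sigma)$-GDP for all losses and starts satisfying Assumptions 1 and 2, and for all $g=\lambda\|\cdot\|_1$.

Composition gives $N_T(A)\le T$. Any smaller bound can replace $T$ when the noise variance is chosen.

**Theorem 1** (Privacy guarantee). *Let $s$ be the smallest nonzero singular value of $A$, let $r=m-\operatorname{rank}A$, and let $\theta$ be the smallest nonzero $\theta_J$. Under Assumptions 1 and 2, for every separable $g$ and every $T$, the model $x_T$ is $(\sqrt N\Delta/\sigma)$-GDP with*
$$N=\frac{220}{\tau\mu}\Big(\frac1{\tau\mu}+\frac1{\tau\rho s^2}\Big)\Big(\frac{15}{\tau\mu}\Big)^{r}\frac1\theta .$$
*If $r=0$, then $\theta=1$ and $g$ need not be separable.*

The proof is in Appendix A.

### C. Lower Bound Analysis

All our lower bounds are for the well-conditioned class
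$$\tau\mu=\tfrac14,\qquad \tau L=\tfrac34,\qquad \tau\rho\|A\|_2^2\le\tfrac14. \tag{3}$$
They hold for every $n$, $\Delta$ and $\sigma$. The losses have the form $f(x,l)=f_0(x)-\langle l,x\rangle$ with a public function $f_0$.

In each construction, the two output laws are arbitrarily close in total variation to two Gaussians with a common covariance. The bounds therefore also apply to any single pair $(\epsilon,\delta)$. They are not a tail effect of Definition 2.

**Theorem 2** (Independent rows). *Let $B$ consist of linearly independent rows of $A$ whose span contains no other row of $A$. Let $s_B$ be its smallest singular value and $r_B$ its smallest row norm. Under (3), for all $T\ge2$,*
$$N_T(A)\ \ge\ \frac{r_B^2}{256\,s_B^2}\Big(1-(1-2\tau\rho s_B^2)^{T-1}\Big)^2 .$$
*This holds already for quadratic losses with Hessian $I/(2\tau)$.*

The proof is in Appendix B. Suppose that $A$ has full row rank, that its rows have norm $\Omega(\|A\|_2)$, and that $\tau\rho\|A\|_2^2=\Theta(1)$. Then Theorems 1 and 2 give $\sup_TN_T(A)=\Theta(\|A\|_2^2/s^2)$.

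## V. Results on the Graph-Guided Fused Lasso

### A. Parameter Setting

Let $W$ be the signed edge–vertex incidence matrix of a simple graph with $d$ vertices and maximum degree at most 4. The singular values of $[W;I]$ lie in $[1,3]$. We use (3) with $\tau\rho=1/36$.

As a baseline, consider the noisy proximal gradient method, which evaluates the proximal map of $g\circ A$ exactly. Two runs with the same noise have last proximal inputs within $\Delta/\mu$ of each other. Hence this method exposes at most $(\tau\mu)^{-2}=16$ iterations on every graph.

**Corollary 1.**

1. *For every such graph, $N_T([W;I])\le 2^{O(d)}$ for all $T$.*
2. *For every such tree, $\sup_TN_T(W)=\Theta(1/\lambda_2)=O(d^2)$, where $\lambda_2$ is the smallest nonzero eigenvalue of $W^TW$.*
3. *If the graph has an induced path on $k\ge2$ vertices, then $N_T(W)$ and $N_T([W;I])$ are $\Omega(\min\{T,k^2\})$ for $T\ge2$.*

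The proof is at the end of Appendix B.

### B. Privacy Loss Increasing with the Number of Iterations

A *comb with $k$ teeth of length $\ell$* is a path on $k$ vertices, called the spine, with a pendant path of $\ell$ edges attached to each spine vertex. Our main result shows that Corollary 1(1) is tight up to the constant in the exponent.

**Theorem 3** (Exponential lower bound). *For every $\kappa\in(0,1)$ there are an integer $\ell$ and a constant $c>0$ with the following property. If the graph contains a comb with $k$ teeth of length $\ell$ as a subgraph, then for all $T\ge2$,*
$$N_T([W;I])\ \ge\ c\,\min\{T,\,2^{ck}\}^{1-\kappa}.$$

The proof is in Appendix C.

A large square grid contains such a comb with $k=\Omega(d/\ell)$. Let the spine run back and forth along every $(\ell+1)$-th row, leaving margins of width $\ell$. Where the spine continues upward, point the tooth into the margin. Elsewhere, point it upward.

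Table I collects the results for fixed $\ell$. On a comb, appending the identity rows improves the condition number of $A$ from $\Theta(d)$ to at most 3. It also raises the worst-case privacy cost from quadratic to exponential.

**Table I. Worst-case number of exposed iterations.**

| Method | Graph | Supremum over $T$ |
|---|---|---|
| Noisy proximal gradient | any | at most $16$ |
| DP-ADMM, $A=W$ | path or comb | $\Theta(d^2)$ |
| DP-ADMM, $A=[W;I]$ | comb or square grid | $2^{\Theta(d)}$ |

### C. Size of the Instances

The function $f_0$ in Theorem 3 is fixed during the run, but it depends on $T$ and is not quadratic. The proof also uses a start whose norm is exponential in $T$. The large start can be avoided within the class covered by Theorem 1.

**Proposition 2.** *Add an isolated edge to the graph, and allow a general convex penalty on each of its three rows. Then the Gaussian pair behind Theorem 3 can be realized, up to total variation $\beta$, by an instance of the following size. With probability $1-\beta$, the start, $\lambda$ and all gradients $\nabla f_D(x_t)$ are at most $\operatorname{poly}(T,d,1/\beta)(\Delta+\sigma)$ in norm.*

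The proof is at the end of Appendix C. Thus a sample size polynomial in $T,d,1/\beta$ and $\sigma/\Delta$ keeps every per-record gradient along the run at $O(n\Delta)$. This is the scaling used in [1].

## VI. Conclusions and Further Work

For strongly convex losses and separable regularizers, the factor $T$ in the noise variance of DP-ADMM can be replaced by a quantity independent of $T$. With independent rows, this quantity is controlled by condition numbers. With the redundant rows of the graph-guided fused Lasso, it can be exponential in the number of features, and composition stays nearly tight until then.

Our lower bounds are worst-case statements for the step sizes (3). We do not know whether the exponential bound occurs for a quadratic or ridge-logistic loss. The order of $\sup_TN_T([W;I])$ on a path is also open.

## Appendix

Throughout the proofs we take $\tau=\rho=1$. To arrange this, multiply $f_D,\xi_t,\Delta,\sigma$ by $\tau$, multiply $A,y,u$ by $\sqrt{\tau\rho}$, and replace $g$ by $\tau g(\cdot/\sqrt{\tau\rho})$. Algorithm 1 becomes
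$$\begin{aligned}&v_t=Ax_{t-1}+u_{t-1},\qquad y_t=\operatorname{prox}_g(v_t),\qquad p_t=v_t-y_t\in\partial g(y_t),\\ &x_t=x_{t-1}-\nabla f_D(x_{t-1})-\xi_t-A^Tp_t,\qquad u_t=p_t+A(x_t-x_{t-1}).\end{aligned}\tag{4}$$
For $g=\lambda\|\cdot\|_1$, the vector $p_t$ is $v_t$ clipped to $[-\lambda,\lambda]^m$.

### Appendix A: Proof of Theorem 1

Run (4) on two neighbors with the same noise. In this appendix, $x_t,u_t,y_t,p_t$ denote the *differences* between the two runs. Put $K=1/\mu+1/s^2$ and $\mathcal E_t=\|x_t\|^2+\|u_t\|^2$. We first prove an energy inequality.

**Lemma 1.** *For every $t$ there is $Q_t\ge\mu\|x_t-x_{t-1}\|^2$ such that*
$$\mathcal E_t+\tfrac16Q_t\le\mathcal E_{t-1}+12\Delta^2/\mu, \tag{5}$$
$$\mathcal E_t-\|\Pi u_t\|^2\le3K(Q_t+\Delta^2). \tag{6}$$

*Proof.* Let $w=x_t-x_{t-1}$ and $G=I-A^TA$, so that $LI\preceq G\preceq I$. Write the difference of the gradients as $h+e$, where $h$ is the difference of $\nabla f_D$ at the two iterates and $\|e\|\le\Delta$. Then
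$$\varphi:=\langle h,x_{t-1}\rangle\ge\max\{\mu\|x_{t-1}\|^2,\ \|h\|^2/L\}.$$
Set $Q_t=w^TGw+\varphi$. This gives $\mu\|w\|^2\le Q_t$ and $\mu\|x_t\|^2\le2Q_t$.

We have $w=-(h+e+A^Tp_t)$ and $u_t=p_t+Aw=u_{t-1}+Ax_t-y_t$. Expanding the squares gives
$$\mathcal E_{t-1}-\mathcal E_t=w^TGw+\|Ax_{t-1}-y_t\|^2+2\langle p_t,y_t\rangle+2\langle h+e,x_t\rangle .$$
Monotonicity of $\partial g$ gives $\langle p_t,y_t\rangle\ge0$. Young's inequality gives
$$2\langle h,w\rangle\ge-\tfrac32\varphi-\tfrac23w^TGw,\qquad 2\Delta\|x_t\|\le\tfrac16Q_t+12\Delta^2/\mu .$$
These estimates prove (5).

Next, $A^Tu_t=-(Gw+h+e)$. Hence
$$s^2\|(I-\Pi)u_t\|^2\le\|A^Tu_t\|^2\le3(Q_t+\Delta^2).$$
Together with $\|x_t\|^2\le2Q_t/\mu$, this proves (6). ∎

**Proof of Theorem 1.** The number $\theta_J$ is the Gram determinant of the vectors $\Pi\mathbf 1_j$, $j\in J$. Therefore $\theta_J\le1$, and $\theta_J>0$ implies $|J|\le r$. If $P_J\mathbf 1_i\ne0$, then
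$$\theta_{J\cup i}=\theta_J\|P_J\mathbf 1_i\|^2,\qquad \|P_{J\cup i}u\|^2=\|P_Ju\|^2-\frac{(P_Ju)_i^2}{\|P_J\mathbf 1_i\|^2}. \tag{7}$$
For the sets $J$ with $\theta_J>0$, define
$$b_J=\frac{220K\Delta^2}{\mu\,\theta_J}\Big(\frac{15}\mu\Big)^{|J|},\qquad V_t=\max\Big\{\mathcal E_t,\ \max_J\big(\|P_Ju_t\|^2+b_J\big)\Big\}.$$
We claim that $V_t\le V_{t-1}$.

*Case 1: $V_t=\mathcal E_t$.* Then $\mathcal E_t-\|\Pi u_t\|^2\ge b_\emptyset$. By (6), $Q_t\ge72\Delta^2/\mu$. By (5), $\mathcal E_t\le\mathcal E_{t-1}\le V_{t-1}$.

*Case 2: $V_t=\|\phi\|^2+b_J$, where $\phi=P_Ju_t$.* We may assume that $\mathcal E_{t-1}<V_t$. Since $\mathcal E_t\ge\|\phi\|^2$, inequality (5) gives $Q_t\le7b_J$. Since $\mathcal E_t\le V_t$, we have $\|u_t-\phi\|^2\le b_J$. Using $p_t=u_t-A(x_t-x_{t-1})$ and $\mu\le1$, we get
$$\|p_t-\phi\|^2\le(1+\sqrt7)^2\,b_J/\mu<14\,b_J/\mu .$$

Suppose $\phi_i\ne0$, so that $P_J\mathbf 1_i\neq0$. The term of $J\cup i$ in $V_t$ is at most the term of $J$. By (7),
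$$\phi_i^2\ge\big(15/\mu-\|P_J\mathbf 1_i\|^2\big)b_J\ge14\,b_J/\mu .$$
Hence $p_{t,i}$ is nonzero and has the sign of $\phi_i$. Separability gives $p_{t,i}y_{t,i}\ge0$, and so $\langle\phi,y_t\rangle\ge0$. If $r=0$, this holds without separability because $\phi=0$.

Since $P_JA=0$, we have $P_Ju_{t-1}=\phi+P_Jy_t$. Thus $\|P_Ju_{t-1}\|\ge\|\phi\|$, which proves the claim.

It follows that $\|x_T\|^2\le V_0=\max_Jb_J\le N\Delta^2$ for every realization of the noise. The vectors $\xi_1,\dots,\xi_{T-1}$ are independent of the data. Given them, the output is a Gaussian mechanism with sensitivity at most $\sqrt N\Delta$. This proves the theorem. ∎

### Appendix B: Proof of Theorem 2

We first reduce lower bounds to a linear system. Let $g=\lambda\|\cdot\|_1$ and $M=2AA^T\preceq I/2$. Suppose that the noisy gradient in step $t$ equals $\frac12x_{t-1}-\zeta_t$. Then (4) becomes
$$x_t=\tfrac12x_{t-1}+\zeta_t-A^Tp_t,\qquad v_{t+1}=(I-M)p_t+2A\zeta_t. \tag{8}$$

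A *plan* is a choice of $\lambda,v_1,z_1,\dots,z_T$ such that, in the solution of (8) with $\zeta_t=z_t$, no coordinate of $v_1,\dots,v_T$ equals $\pm\lambda$. Its *pattern* is the sequence of diagonal matrices $S_t$ with entry 1 where $|v_{t,i}|<\lambda$ and entry 0 elsewhere. The *response* to a vector $e$ is defined by $\bar x_0=0$, $\bar v_1=0$ and
$$\bar x_t=\tfrac12\bar x_{t-1}+e-A^TS_t\bar v_t,\qquad \bar v_{t+1}=(I-M)S_t\bar v_t+2Ae. \tag{9}$$

**Lemma 2.** *Suppose two plans have the same pattern before time $T$, and final matrices $S_T$ and $S_T'$. If $\|e\|\le\Delta$, then*
$$N_T(A)\ge\frac{\|A^T(S_T-S_T')\bar v_T\|^2}{64\Delta^2}.$$
*If $z_t$ is constant in each plan, quadratic losses with Hessian $I/2$ suffice.*

*Proof.* The two responses $\bar x_T$ differ by $A^T(S_T-S_T')\bar v_T$. So it suffices to prove $N_T(A)\ge\|\bar x_T\|^2/(16\Delta^2)$ for a single plan.

Use $f(x,l)=f_0(x)-\langle l,x\rangle$ with $l\in\{0,ne\}$. Let $D$ consist of zeros, and let $D'$ contain one record $ne$. Multiply the whole plan by a large number $H$, and set $u_0=Hv_1-Ax_0$.

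*The Gaussian limit.* Assume for now that
$$\nabla f_0(x_{t-1})=\tfrac12x_{t-1}-Hz_t\qquad(1\le t\le T). \tag{10}$$
As long as a run clips the same coordinates as the plan, with the same signs, its deviation from the noiseless run on $D$ solves (9). The input is $-\xi_t$ on $D$ and $e-\xi_t$ on $D'$. These solutions do not depend on $H$, whereas the distances of the plan from the clipping thresholds grow with $H$.

Thus, after a common translation, the two output laws converge in total variation to $N(0,\Sigma)$ and $N(\bar x_T,\Sigma)$ as $H\to\infty$.

Since $(I-M)^2+M\preceq I$, induction in (9) shows that the deviation of $v_t$ has covariance at most $2\sigma^2I$. In any unit direction, the deviation of $x_T$ therefore has standard deviation at most $\sum_{j\ge0}2^{-j}(\sigma+\sigma)=4\sigma$. Testing along $\bar x_T$ gives the claimed bound.

*Realizing (10).* If $z_t=z$ for all $t$, take $f_0=\frac14\|x\|^2-H\langle z,x\rangle$.

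Otherwise, we let the iterate act as a clock. Fix a smooth function $\chi$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Put $c_t=2^{1-t}x_0$, $R_t=\|c_t\|/4$, and
$$f_0(x)=\tfrac14\|x\|^2-H\sum_{t=1}^T\chi\Big(\frac{x-c_t}{R_t}\Big)\langle z_t,x-c_t\rangle. \tag{11}$$
The summands have disjoint supports, and their Hessians have norm $O(\|z_t\|/R_t)$. Hence $\frac14I\preceq\nabla^2f_0\preceq\frac34I$ when $\|x_0\|$ is large.

Equation (10) holds whenever $\|x_{t-1}-c_t\|<R_t/2$. By (8), as long as (10) has held, $x_{t-1}-c_t$ does not depend on $x_0$. So for fixed $H$, (10) holds with probability tending to 1 as $\|x_0\|\to\infty$. ∎

**Proof of Theorem 2.** Let $\omega,\psi$ be unit singular vectors with $B\omega=s_B\psi$ and $B^T\psi=s_B\omega$. For a set $J$ of rows, let $\psi_J$ be $\psi$ with the other entries set to zero. For a uniformly random $J$, we have $\mathbb E\|B^T\psi_J\|^2\ge r_B^2/4$. Fix a set $J$ in the support of $\psi$ with $\|B^T\psi_J\|^2\ge r_B^2/4$.

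First suppose $A=B$. Take $\lambda=2$, $z=B^Tp^\circ$ and $v_1=p^\circ-\psi$. Up to the first clipping,
$$v_t=p^\circ-(1-2s_B^2)^{t-1}\psi .$$
Each coordinate moves monotonically, by at most 1 in total. Put $p_i^\circ=0$ for $i\notin J$. For $i\in J$, choose $p_i^\circ$ so that the midpoint of $v_{T-1,i}$ and $v_{T,i}$ is $2\operatorname{sign}\psi_i$. This plan clips nothing before time $T$, and clips exactly $J$ at time $T$. The choice $p^\circ=0$ gives a second plan that never clips.

Now suppose $A$ has further rows, forming a matrix $B'$. By hypothesis there is $w\in\ker B$ such that $B'w$ has no zero entry. Add $w+\lambda B'^T\operatorname{sign}(B'w)$ to $z$, and set $v_1=B'w$ on the further rows. After scaling $w$ up, these rows are always clipped. The recursion on the rows of $B$ is unchanged.

For $e=\Delta\omega$, the response on the rows of $B$ is
$$\bar v_T=\frac{\Delta}{s_B}\big(1-(1-2s_B^2)^{T-1}\big)\psi .$$
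Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** (1) For the unscaled matrix $A=[W;I]$, we have $s\ge1$ and $r\le2d$. Let $A_J$ consist of the rows in $J$. Sylvester's determinant identity gives
$$\theta_J=\det(A^TA-A_J^TA_J)/\det(A^TA).$$
The numerator is an integer. The denominator is at most $5^d$ by Hadamard's inequality. So $\theta\ge5^{-d}$, and Theorem 1 applies.

(2) The rows of $W$ are independent, so Theorems 1 and 2 apply with $s^2=\lambda_2$. On a tree, each entry of a vector $\phi$ is, up to sign, a partial sum of the entries of $W^T\phi$. Thus $\|\phi\|\le d\|W^T\phi\|$, and $\lambda_2\ge d^{-2}$.

(3) Apply Theorem 2 to the edges of a subpath on $k'=\min\{k,\lceil\sqrt T\rceil\}$ vertices. Their span consists of the zero-sum vectors on that subpath, so it contains no other row. Here $r_B^2=2$ and $s_B=2\sin(\pi/(2k'))$. ∎

### Appendix C: Proof of Theorem 3

After scaling, $A=\frac16[W;I]$. Add a *ground* vertex to the graph, and regard the identity row of each vertex as an edge to the ground. A vector $\phi\in\mathbb R^m$ is then a flow with divergence $6A^T\phi$, and $\ker A^T$ is the space of circulations. Let $S^{(i)}=I-\mathbf 1_i\mathbf 1_i^T$. We need three lemmas.

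The first shows that single rows can be clipped in any order.

**Lemma 3.** *Every sequence with $S_1=I$ and $S_t\in\{I,S^{(1)},\dots,S^{(m)}\}$ is the pattern of a plan.*

*Proof.* For each row $i$ there is a vector $a^{(i)}$ in the range of $A$ whose $i$-th entry is 1 and whose other entries are at most $1/2$ in absolute value. For a graph edge, apply $[W;I]$ to the vector with values $\pm\frac12$ at its ends and 0 elsewhere. For a ground edge, use the value 1 at its vertex and $\frac12$ elsewhere.

By the choice of $z_t$ in (8), $v_{t+1}$ can be any vector with $\Pi v_{t+1}=\Pi p_t$. Take $\lambda=3T+2$ and $v_1=0$, and write $n_t=\Pi v_t$. If $S_t=I$, choose $v_t=n_t$. If $S_t=S^{(i)}$, choose
$$v_t=n_t+(\lambda+1-n_{t,i})\,a^{(i)}.$$
We show by induction that $\|n_t\|<t$. In the first case nothing is clipped, and $n_{t+1}=n_t$. In the second case $v_{t,i}=\lambda+1$, and the other entries are at most $T+(\lambda+1+T)/2<\lambda$ in absolute value. So only row $i$ is clipped, and $n_{t+1}=n_t-\Pi\mathbf 1_i$. ∎

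We call a map $S^{(i)}(I-M)$ a *step on row $i$*. Steps are the transposes of the maps acting on $\bar v_t$ in (9), and they can simulate projections.

**Lemma 4.** *Let $U$ be a set of graph vertices. Let $J$ be a nonempty set of rows incident to $U$ that contains every graph edge leaving $U$. For $0<\varepsilon\le1/2$, some product of $O(|U|^5\log(1/\varepsilon))$ steps on rows of $J$ is within $\varepsilon$ of $P_J$ in spectral norm.*

*Proof.* We first show that
$$\operatorname{dist}(\phi,\mathcal Z_J)\le O(|U|)\,\big(\|A^T\phi\|+\|\phi_J\|\big). \tag{12}$$
Set the entries in $J$ to zero. The resulting divergence has norm $O(\|A^T\phi\|+\|\phi_J\|)$. Outside $U$, cancel it along the ground edges. The flow on the remaining edges incident to $U$ has the same divergence as a flow on a spanning forest of those edges. This forest has at most $|U|$ edges, and each carries the total divergence of a subset of $U$. Subtracting the forest flow proves (12).

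A *sweep* applies one step on each row of $J$. It is a product of at most $10|U|$ symmetric matrices between $0$ and $I$, all of which fix $\mathcal Z_J$ pointwise. Each factor $\phi\mapsto\phi'$ satisfies $\|\phi-\phi'\|^2\le\|\phi\|^2-\|\phi'\|^2$.

Suppose a sweep lowers $\|\phi\|^2$ by $E$. Then every intermediate vector is within $\sqrt{10|U|E}$ of $\phi$. Each entry in $J$ vanishes at some point of the sweep, so $\|\phi_J\|=O(|U|\sqrt E)$. The first factor gives $\|A^T\phi\|\le3\|M\phi\|\le3\sqrt E$.

By (12), a sweep multiplies the squared distance to $\mathcal Z_J$ by at most $1-\Omega(|U|^{-4})$. It leaves $P_J\phi$ unchanged. Repeating the sweep proves the lemma. ∎

Now fix integers $q\ge8$ and $h\ge1$. Use $q(h+1)$ consecutive teeth, divided into consecutive *levels* $0,\dots,h$ of $q$ teeth each. Let $U$ be the vertex set of this part of the comb. For a tooth $j$ with vertices $j_0,\dots,j_\ell$, where $j_0$ lies on the spine, we use three names:

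- its *switch* is the edge $j_0j_1$;
- its *coil* is the path of $\ell$ edges through $j_1,\dots,j_\ell$ to the ground;
- its *bypass* is the ground edge of $j_1$.

Let $C_j$ be the unit circulation that goes down the coil and returns through the bypass. These loops are edge-disjoint, and $\|C_j\|^2=\ell+1$. A *rest state* is a flow $\sum_j\alpha_jC_j$.

To *keep* a set $F$ of edges means to apply $P_J$, where $J$ consists of all rows incident to $U$ that are not in $F$. For flows supported on rows incident to $U$, this is the projection onto the circulations supported in $F$. We use two operations on rest states.

- **Cut$(i)$.** Keep all loops, except for the last edge of the coil of $i$. This sets $\alpha_i=0$ and changes nothing else.
- **Transfer$(i)$.** Let $\mathcal T$ consist of $i$ and the $q$ teeth of the level below it. First keep the spine, the switches and coils of $\mathcal T$, and the loops of all other teeth. Then keep all loops.

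**Lemma 5.** *For $\ell$ large enough in terms of $q$, the following holds. Suppose $\alpha_i=\alpha\ne0$ and the level below $i$ has zero coefficients. Then Transfer$(i)$ changes only the coefficients in $\mathcal T$, and their new values satisfy*
$$\alpha_i/\alpha\ge1-\frac1q,\qquad -\alpha_j/\alpha\ge\frac1{2q}\quad(j\in\mathcal T\setminus i).$$

*Proof.* The loops outside $\mathcal T$ meet the other kept edges only at the ground, so they are unaffected.

A circulation on the other kept edges is determined by the currents $\iota_j$ down the teeth $j\in\mathcal T$, subject to $\sum_j\iota_j=0$. The first projection minimizes
$$(\ell+1)\|\iota\|^2+E(\iota)-2\ell\alpha\,\iota_i,$$
where $E(\iota)$ is the squared norm of the flow on the spine. The form $E$ does not depend on $\ell$. It is one of $q$ forms, according to the position of $i$ in its level.

The second projection gives $\alpha_j=\ell\iota_j/(\ell+1)$. As $\ell\to\infty$, the ratios therefore tend to $\alpha_i/\alpha=q/(q+1)$ and $\alpha_j/\alpha=-1/(q+1)$. These limits satisfy both inequalities strictly. ∎

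**Proof of Theorem 3.** Choose an integer $q$ with $q^\kappa\ge64$, and take $\ell$ from Lemma 5. Constants below may depend on $q$ and $\ell$.

*The schedule.* Define a procedure Empty$(i)$ recursively. At level 0 it is Cut$(i)$. At a higher level, it does the following $q$ times: apply Transfer$(i)$, then apply Empty to each tooth of the level below. It ends with Cut$(i)$. The level below is zero before every transfer, so Lemma 5 always applies.

Start from $\psi=C_i$ for a tooth $i$ of level $h$, and run Empty$(i)$. The final state is zero. The number $m_h$ of projections satisfies $m_0=1$ and $m_h=q^2m_{h-1}+2q+1$, so $m_h\le3q^{2h}$.

During its $q$ transfers, a tooth retains at least the fraction $(1-1/q)^q\ge1/4$ of its coefficient. Each call one level down therefore starts with the opposite sign and at least $1/(8q)$ times the magnitude.

Fix a tooth $j$ of level 0. It is cut $q^{2h-1}$ times. Each time, $\alpha_j$ has sign $(-1)^h$ and $|\alpha_j|\ge(8q)^{-h}$. Hence
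$$\Big|\sum_{\text{cuts of }j}\alpha_j\Big|\ge\frac1q\Big(\frac q8\Big)^h. \tag{13}$$

*From projections to a pattern.* Replace every projection by the steps of Lemma 4, with $\varepsilon=c_0q^{-4h}$ for a small constant $c_0$. All maps are contractions. So the state after each simulated projection is within $3q^{2h}\varepsilon\|\psi\|$ of the exact state. For a suitable constant $C\ge2$, there are at most $T-2$ steps provided that
$$T\ge C(h+1)^6q^{2h}. \tag{14}$$

Assign the matrices of these steps to $S_{T-1},S_{T-2},\dots$ in this order. Let all earlier $S_t$ equal $I$. Put $\phi_{T-1}=\psi$ and $\phi_{t-1}=S_t(I-M)\phi_t$. Take $e=\Delta\mathbf 1_o$, where $o=j_1$. Transposing (9) gives
$$\langle\psi,\bar v_T\rangle=\Delta\sum_{t=1}^{T-1}2(A^T\phi_t)_o. \tag{15}$$

*Evaluating the response.* Let $\pi$ and $\pi'$ be the unit flows from $o$ to the ground along the coil and the bypass of $j$. Then $C_j=\pi-\pi'$ and $A^T\pi=A^T\pi'=\mathbf 1_o/6$. Whenever $S_t\pi=\pi$,
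$$2(A^T\phi_t)_o=6\langle\pi,M\phi_t\rangle=6\langle\pi,\phi_t-\phi_{t-1}\rangle .$$
The same identity holds for $\pi'$ whenever $S_t\pi'=\pi'$.

The coil of $j$ is kept in every projection except Cut$(j)$, and its bypass is kept in Cut$(j)$. Use $\pi'$ during those cuts and $\pi$ at all other times. The sum in (15) telescopes to
$$6\langle\pi,\psi-\phi_0\rangle-6\sum_{\text{cuts of }j}\langle C_j,\phi_{\rm before}-\phi_{\rm after}\rangle .$$
For the exact states this equals $-6(\ell+1)\sum\alpha_j$. The simulation changes it by $O(q^{4h}\varepsilon)$, which is at most 1 for small $c_0$. By (13),
$$|\langle\psi,\bar v_T\rangle|\ge\Delta(\ell+1)\,q^{-1}(q/8)^h .$$
The vector $\psi$ has $\ell+1$ nonzero entries, each equal to $\pm1$. So some row $i'$ satisfies $|\bar v_{T,i'}|\ge\Delta q^{-1}(q/8)^h$.

*The last step.* By Lemma 3, both $S_T=I$ and $S_T=S^{(i')}$ complete the pattern of a plan. Every row of $A$ has norm at least $1/6$, so Lemma 2 gives
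$$N_T(A)\ge\frac{(q/8)^{2h}}{2304\,q^2}\ge\frac{q^{2h(1-\kappa/2)}}{2304\,q^2}.$$

Let $T'=\min\{T,2^{k/q}\}$. Take the largest $h\ge1$ for which (14) holds with $T'$ in place of $T$. Then $2^{h+1}\le T'$, so $q(h+1)\le k$ and the comb has enough teeth. Maximality gives $T'<C(h+2)^6q^{2h+2}$. Hence $N_T(A)=\Omega(T'^{\,1-\kappa})$.

If no such $h$ exists, then $T'$ is bounded, and the claim follows from Corollary 1(3). ∎

**Proof of Proposition 2.** The plans of Lemma 3 stay at distance at least $1/2$ from the thresholds, and they satisfy $\|z_t\|=O(T\sqrt d)$. Also $\|\bar v_t\|\le T\Delta$. So $H=O(T\Delta+\sigma\sqrt{\log(dT/\beta)})$ suffices in Lemma 2. It remains to replace the clock.

The new edge contributes a block with rows $\frac16(1,-1)$, $\frac16(1,0)$ and $\frac16(0,1)$. Put $a=(0,1,1)$ and $b=(1,-1,1)$. For a scale $R$, define on this block
$$x_t=tR(1,1),\qquad p_t=R\big[((2T+4)t-t^2)\,b-3(t+1)\,a\big],\qquad y_t=p_{t-1}-p_t+\tfrac{tR}{6}\,a .$$
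For $1\le t<T$, both $p_{t+1}-p_t$ and $y_{t+1}-y_t$ have the sign pattern of $b$. Monotone interpolation gives convex penalties with $g_i'(y_{t,i})=p_{t,i}$. Substitution in (4) shows that these vectors form the noiseless run for the loss $\frac14\|x\|^2$, started from $x_0=0$ and $u_0=p_1+y_1$.

By (5) with $\Delta=0$, the iteration is nonexpansive in $(x,u)$. So noise moves this run by at most $2\sum_t\|\xi_t\|$.

Now use (11) with $R_t=R/2$. Take $c_t=(t-1)R(1,1)$ on the new vertices and $c_t=0$ elsewhere, and start the other coordinates at zero. For some $R=\operatorname{poly}(T,d,1/\beta)(\Delta+\sigma)$, the Hessian bounds hold and (10) holds with probability $1-\beta/2$. The argument of Lemma 2 then applies to the original coordinates. ∎

### Appendix D: Proof of Proposition 1

Let $A=s>0$ be a scalar, and let $f(x,l)=\tau\log(1+e^{-lx})$ be the scaled logistic loss. Let $D$ consist of ones, and obtain $D'$ by changing one record to 0. Choose $x_0$ so large that $\sum_t|\xi_t|<x_0/3$ with probability at least $1-\beta$, and work on this event. Put $\lambda=-f_D'(x_0)/s$.

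On $D$ we have $u_0=\lambda$, so $v_1>\lambda$. While $p_t=\lambda$, the noiseless primal update is nonexpansive and fixes $x_0$. Hence $|x_t-x_0|<x_0/3$, and
$$v_{t+1}=\lambda+s(2x_t-x_{t-1})>\lambda .$$
By induction, $y_T>0$.

On $D'$ we have $u_0=\lambda-\lambda/n$. The gradients and $|sp_t|$ are bounded independently of $s$, and therefore so are $x_1,\dots,x_T$. Up to the first clipping, $v_t=u_0+O(s)$. Since $\lambda/n\to\infty$ as $s\to0$, nothing is clipped for small $s$, and $y_T=0$.

Thus $(\epsilon,\delta)$-DP would require $1-\beta\le e^\epsilon\beta+\delta$, which fails for small $\beta$. ∎
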